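# Pass@k as an Objective for RLVR: A Classification of Prompt Reweightings

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning with verifiable rewards (RLVR), pass@k, GRPO and many related methods multiply each prompt's pass@1 gradient by a function of its success probability. This suggests that they all carry the same learning signal. We determine exactly when they do, for all nonnegative, integrable semialgebraic weights. Given two such objectives, either the first simulates the second on every task with polynomial overhead, or there are tasks that plain gradient ascent on the second solves in polynomial time and that require exponentially many noisy evaluations of the first. The case is decided by the degrees of the objectives and the locations of their singularities. The resulting classes are the strict chain pass@1, pass@2, …, and exactly five more. In particular, GRPO with large groups is strictly stronger than all pass@k objectives together. We also show that pass@k is complete for methods that make $k$ verifier calls per prompt, that every reweighting collapses to pass@1 when answers are unique, and that a mode-coverage objective solves tasks that no reweighting can.

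## 1 Introduction

RLVR improves the reasoning of a language model by sampling responses and reinforcing those that a verifier accepts. Progress is often measured by pass@k, the probability that one of $k$ samples is correct [2]. Pass@k has also been proposed as a training objective [3].

Yu [1] argues against this use. On each prompt, the pass@k gradient is the pass@1 gradient times the scalar $k(1-p)^{k-1}$, where $p$ is the success probability. That paper concludes that pass@k gives no distinct optimization signal, and recommends objectives that target diversity instead. The same argument applies to GRPO [4, 5] and to every other rule that reweights prompts by difficulty. The underlying question is whether a reweighting can change *what can be learned*.

Comparing two gradients on one architecture cannot settle this, because another architecture or optimizer might close the gap. We therefore compare objectives over all policies and all optimizers, and prove three results.

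1. **Reweightings can be classified completely** (Theorem 3.1). Each comparison ends in a polynomial simulation or an exponential separation, and the formulas tell us which. In every separation, gradient ascent on the winning objective solves a prompt whose initial success probability is $2^{-n}$. The two main separations also hold for sampled training (Corollary 3.6).

2. **Pass@k is the strongest objective of its group size** (Theorem 3.7). For fixed $k$, it simulates every statistic computed from $k$ verifier calls per prompt. If each prompt has at most $k$ correct answers, it simulates every reweighting. In this sense the conclusion of [1] holds for tasks with unique answers, although it fails in general.

3. **Diversity can supply a signal that no reweighting has** (Theorem 3.8). This gives a rigorous basis for the closing recommendation of [1].

## 2 Background and Related Work

### 2.1 RLVR with Reweighted Objectives

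A *task* consists of a prompt distribution $\mathcal D$, a finite response set, and a deterministic verifier $V(x,y)\in\{0,1\}$. One known response $\bot$, such as the empty string, is always wrong. For a policy $\pi$ and a function $f$, put

$$p_\pi(x)=\sum_y\pi(y\mid x)V(x,y),\qquad J_f(\pi)=\mathbb E_{x\sim\mathcal D}\,f(p_\pi(x)).$$

We call $f$ a **reweighting** if $f(p)=\int_0^p w$ and $f(1)=1$, where $w:(0,1)\to[0,\infty)$ is semialgebraic. This allows every integrable weight built from arithmetic, roots and finitely many case distinctions. The policy gradient is $\mathbb E_x[w(p)\nabla p]$. Examples are:

- pass@k, given by $\varphi_k(p)=1-(1-p)^k$;
- GRPO in the large-group limit, given by $\frac2\pi\arcsin\sqrt p$ [5];
- the filter that trains only on prompts with $p<1/2$, given by $\min(2p,1)$.

A semialgebraic function satisfies a nontrivial polynomial equation, is analytic outside a finite set, and has convergent one-sided Puiseux expansions [20]. Hence, on each side of each $z\in[0,1]$, a reweighting has an expansion

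$$f(z\pm x)=\sum_{l\ge0}c_l^\pm x^{l/q}\qquad(x\ge 0\text{ small}) \tag{1}$$

for some integer $q\geq 1$. It is also Hölder continuous. We write $\alpha_0$ for a Hölder exponent of the reweightings under discussion.

### 2.2 Comparing Objectives

The learner knows $\mathcal D$ but not $V$. An **$f$-query of tolerance $\tau$** names any policy $\pi$ and returns $J_f(\pi)$ with error at most $\tau$. This is a form of statistical query [11].

The model covers noisy gradients. If $J_f$ has second derivative at most $\Lambda$ along a parameter, two queries give that partial derivative to accuracy $2\sqrt{\Lambda\tau}$.

We say that **$f$ simulates $g$** if a randomized algorithm, for every task and policy $\pi$, estimates $J_g(\pi)$ within $\varepsilon$ with probability $2/3$, using $\mathrm{poly}(1/\varepsilon)$ $f$-queries of tolerance $1/\mathrm{poly}(1/\varepsilon)$. The polynomials depend only on $f$ and $g$. Medians amplify the success probability. Simulation is therefore transitive, and it converts any learner that uses $g$-queries into one that uses $f$-queries.

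We say that **$g$ beats $f$** if there is $c>0$ such that, for every large $n$, there are a random task with $O(n)$-bit responses and a fixed logistic policy family $(\pi_\theta)_{\theta\in\mathbb R^n}$ with the following properties. Each holds with probability $1-2^{-\Omega(n)}$.

- **(B1)** Gradient ascent on $J_g$, from $\theta=0$ and with a constant step size, reaches pass@1 at least $0.98$ in $\mathrm{poly}(n)$ steps. It tolerates arbitrary gradient errors of some inverse-polynomial size.
- **(B2)** Any learner making $2^{cn}$ $f$-queries of tolerance $2^{-cn}$ can be answered so that its output has pass@1 at most $0.02$. The same holds if the errors are independent Gaussians with standard deviation $2^{-cn}$.

The learner in (B2) may use arbitrary policies and unlimited computation.

### 2.3 Pass@k and Other Reweightings

Davis and Recht [5] show that common advantage rules optimize objectives of the form $J_f$. They leave open why one transform should be preferred to another. MaxRL [6] optimizes the mixture $\sum_{k\le T}\varphi_k/k$.

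Barakat et al. [7] show that per-prompt collinearity does not survive averaging over prompts, so a pass@k step can reduce pass@1. Heckel et al. [8] compare weights in idealized per-prompt dynamics, and He et al. [9] compare update rules for linear policies. Mousavi-Hosseini and Erdogdu [10] prove minimax bounds for linear policies with unique answers. These works fix a policy class or a dynamics. We know of no earlier classification that is independent of both.

The closest precedents are in learning theory. Abbe et al. [12] relate gradient descent of limited precision to statistical queries. Feldman [14] and Joshi et al. [15] show that the loss function can change the power of a query model. Our collapse for unique answers parallels the reduction of statistical to correlational queries by Bshouty and Feldman [13]. Feldman and Ghazi [16] prove a hierarchy for queries on $k$ independent examples, whereas our $k$ responses share a prompt.

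Our proofs borrow moment matching from Lepski, Nemirovski and Spokoiny [17], and Sherstov's pattern matrix method [19]. The different roles of endpoints and interior points echo Paturi's theorem on approximate degree [18].

## 3 Analysis of Reweighted Objectives

### 3.1 The Classification

Set $\deg f=\infty$ if $f$ is not a polynomial. Call $z\in[0,1]$ *singular* if $f$ does not agree near $z$ with a function holomorphic at $z$. Define

$$\Sigma(f)=\begin{cases}[0,1]&\text{if $f$ has a singular point in }(0,1),\\ \text{the set of singular endpoints}&\text{otherwise.}\end{cases}$$

**Theorem 3.1 (Classification).** *Let $f$ and $g$ be reweightings. If*

$$\deg g\le\deg f\quad\text{and}\quad\Sigma(g)\subseteq\Sigma(f), \tag{2}$$

*then $f$ simulates $g$. Otherwise $f$ does not simulate $g$, and $g$ beats $f$.*

Every reweighting is therefore equivalent to exactly one of the following.

| Degree | $\Sigma$ | Representative |
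|---|---|---|
| $k=1,2,\dots$ | $\emptyset$ | pass@k |
| $\infty$ | $\emptyset$ | $\log_2(1+p)$ |
| $\infty$ | $\{0\}$ | $\sqrt p$ |
| $\infty$ | $\{1\}$ | $1-\sqrt{1-p}$ |
| $\infty$ | $\{0,1\}$ | GRPO |
| $\infty$ | $[0,1]$ | the filter $\min(2p,1)$ |

Power increases strictly with $k$ and down the table, except that the rows $\{0\}$ and $\{1\}$ are incomparable. Section 3.5 shows that the whole pass@k family, with $k$ polynomially bounded, has exactly the power of $\sqrt p$.

### 3.2 Singularities and Polynomial Approximation

Write $\Delta_hf(x)=f(x+h)-f(x)$. Let $E_d(f;I)$ be the best uniform error on $I$ by polynomials of degree at most $d$. Norms are uniform norms, and the interval is $[0,1]$ when omitted. Constants may depend on $f$ and $g$. We use five classical facts [21].

- **(F1) Markov and Bernstein.** If $\deg P\le d$, then $\|P'\|_I\le 2d^2\|P\|_I/|I|$ and $|P(\zeta)|\le(4|\zeta|+3)^d\|P\|$ for $\zeta\in\mathbb C$. In particular, the coefficients of $P$ have modulus at most $7^d\|P\|$.
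- **(F2)** If $\psi$ is holomorphic near $[0,1]$, then $E_d(\psi)$ decays geometrically.
- **(F3) Whitney and Sendov [22].** For continuous $\psi$ and every $j\ge1$, $E_{j-1}(\psi)\le6\sup\{|\Delta_h^j\psi(x)|:x,h\ge0,\ x+jh\le1\}$.
- **(F4) Duality.** For continuous $\psi$, there are probability measures $\mu_\pm$ on $I$ with equal moments up to order $d$ and $\int\psi\,d(\mu_+-\mu_-)=2E_d(\psi;I)$.
- **(F5) Fejér.** If $\|\psi\|$ and the $\alpha_0$-Hölder constant of $\psi$ are at most $\Lambda$, then $\psi$ is within $O(\Lambda D^{-\alpha_0/2})$ of a sum $\sum_{l\le D}a_l\cos(\pi lp)$ with $|a_l|\le2\Lambda$.

The first lemma magnifies a singularity.

**Lemma 3.2.** *Let $z$ be singular for $f$. There are $\alpha,\eta>0$, an integer $r$ with $\beta:=r-\alpha>2$, and a continuous function $K\not\equiv0$ such that*

$$\delta^{-\alpha}\Delta_\delta^rf(z+\delta x)=K(x)+O\big(\delta^\eta(1+|x|)^{\alpha+\eta}\big) \tag{3}$$

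*whenever $\delta(1+|x|)$ is small enough. The domain of $K$ is $[0,\infty)$ if $z=0$, $(-\infty,-r]$ if $z=1$, and $\mathbb R$ otherwise. On each unbounded side, $K(x)=A|x|^{-\beta}+O(|x|^{-\beta-1})$ for a constant $A$, which is nonzero if $z$ is an endpoint.*

*Proof.* Let $\alpha$ be the least exponent at which the expansions (1) fail to form a single power series. Then

$$f(z+x)=P(x)+H(x)+O(|x|^{\alpha+1/q}).$$

Here $P$ is a polynomial of degree below $\alpha$. The function $H$ is a multiple of $|x|^\alpha$ on each available side, and it is not a polynomial. Take $r>\alpha+2$, $\eta=1/q$ and $K=\Delta_1^rH$. Since $\Delta_\delta^r$ kills $P$, we obtain (3). The tails follow by differentiating $H$ $r$ times.

If $\alpha$ is not an integer, which is always the case at an endpoint, then $A\ne0$ on a side where $H\ne0$. If $\alpha$ is an integer, then $H$ is a multiple of $x^\alpha$ plus $A'\max(x,0)^\alpha$ with $A'\ne0$. In that case $K(x)=A'(x+r)^\alpha$ on $(-r,1-r)$. So $K\not\equiv0$ in both cases. ∎

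**Lemma 3.3.** *(a) If a closed interval $I$ is a neighborhood in $[0,1]$ of a singular point of $f$, then $E_n(f;I)\ge n^{-C}$ for all $n\ge2$. (b) If $f$ is not a polynomial, then $E_n(f)\ge e^{-C(n+1)}$ for all $n\ge 0$.*

*Proof.* (a) A best approximant $P$ has $\|P\|_I\le2$, so $\|P^{(r)}\|_I\le Cn^{2r}$ by (F1). Fix $x$ with $K(x)\ne0$. For small $\delta$, (3) gives

$$c\delta^\alpha\le|\Delta_\delta^rf(z+\delta x)|\le C\delta^rn^{2r}+2^rE_n(f;I).$$

Take $\delta$ to be a small constant times $n^{-2r/\beta}$.

(b) By (a), we may assume that $f$ has no singular point. If the claim fails, then along a subsequence the best approximants satisfy $\|f-P_n\|\le e^{-nL_n}$ with $L_n\to\infty$. For $h\le1/2$ we have $\|u'\|\le2\|u\|/h+h\|u''\|$. Apply this to $u=f-P_n$ with $h=e^{-nL_n/2}$. By (F1),

$$\|f'-P_n'\|\le Cn^4e^{-nL_n/2}.$$

Choose a nonzero polynomial $\Phi$ with $\Phi(p,f'(p))=0$ on $[0,1]$. The polynomial $\Phi(\zeta,P_n'(\zeta))$ has degree $O(n)$ and norm $O(n^4e^{-nL_n/2})$. By (F1), it tends to zero locally uniformly on $\mathbb C$.

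Hence the $P_n'$ are uniformly bounded on each circle that avoids the zeros of the leading coefficient of $\Phi$ in its second variable. By the maximum principle and Montel's theorem, $f'$ extends to an entire solution of $\Phi=0$. Such a solution has polynomial growth, so it is a polynomial. This is a contradiction. ∎

**Lemma 3.4.** *Suppose $\Sigma(f)\subseteq\{0,1\}$.*

*(a) There are $\rho,\eta\in(0,1]$, a function $f_0$ holomorphic near $[0,1]$, and continuous functions $\nu_z(t)=O(t^\eta)$ such that*

$$f(p)=f_0(p)+\sum_{z\in\Sigma(f)}\int_0^\rho\frac{\nu_z(t)}{t+|p-z|}\,dt\qquad(0\le p\le1). \tag{4}$$

*(b) For $\lambda_i\ge0$ with $\sum_i\lambda_i\le1$ and independent Bernoulli$(a)$ bits $B_i$, define the polynomial $F_\lambda(a)=\mathbb Ef(\sum_i\lambda_iB_i)$. For each $z\in[0,1]\setminus\Sigma(f)$, there are $R\in(0,1/2]$ and $C$ such that $|F_\lambda(a)|\le C$ on the complex disk $|a-z|\le R$. The constants do not depend on $\lambda$ or on the number of bits.*

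*Proof.* (a) By (1), for small $\rho$ the function $f$ extends holomorphically to the $2\rho$-neighborhood of $[0,1]$, slit outward along the real axis from each singular endpoint. It has continuous boundary values on both sides of a slit. At distance $t$ from the endpoint these differ by $O(t^{1/q})$.

Apply Cauchy's formula on the slit $\rho$-neighborhood. The slits give the integrals in (4). The outer boundary gives

$$f_0(p)=\int\frac{d\nu(\zeta)}{\zeta-p},$$

where $\nu$ is a finite complex measure on the points at distance $\rho$ from $[0,1]$. Dominated convergence extends (4) to $p=0,1$.

(b) Let $R=\min(\rho/2,\operatorname{dist}(z,\Sigma(f)))$ and $X=\sum_i\lambda_iB_i$. For complex $a$, let $\mathbb E_a$ denote the finite sum that defines the expectation. We bound each term of (4).

For complex $v$, the inequality $|e^v-1|\le|v|\max(1,|e^v|)$ gives

$$|1-a+ae^v|\le|1-z+ze^v|+R|e^v-1|\le\max(1,|e^v|)\,e^{R|v|}.$$

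Multiplying over $v=u\lambda_i$ yields $|\mathbb E_ae^{uX}|\le\max(1,|e^u|)e^{R|u|}$.

For $\zeta$ on the outer boundary, convexity provides $\omega$ with $|\omega|=1$ and $\operatorname{Re}\omega(\zeta-x)\ge\rho$ for all $x\in[0,1]$. Thus

$$\Big|\mathbb E_a\frac1{\zeta-X}\Big|\le\int_0^\infty\big|\mathbb E_ae^{-s\omega(\zeta-X)}\big|\,ds\le\int_0^\infty e^{-(\rho-R)s}ds\le\frac2\rho .$$

If $0$ is singular, then $|1-a|\le1$ on our disk. So for $s\ge0$,

$$|\mathbb E_ae^{-sX}|=\prod_i\big|e^{-s\lambda_i}+(1-a)(1-e^{-s\lambda_i})\big|\le1 .$$

Integrating against $e^{-st}ds$ gives $|\mathbb E_a(t+X)^{-1}|\le1/t$, and $\int_0^\rho|\nu_0(t)|\,dt/t$ is finite.

If $1$ is singular, then $|a|\le1$. The same argument applies to $1-X=(1-\sum_i\lambda_i)+\sum_i\lambda_i(1-B_i)$. ∎

### 3.3 When One Objective Simulates Another

*Proof of Theorem 3.1 when (2) holds.* We first reduce simulation to approximation in one variable. We then construct monomials, endpoint terms and cosines from $f$.

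**Step 1: Resampling.** An *atom* is a function

$$p\mapsto\mathbb Ef\Big(\lambda_0p+\sum_{i=1}^m\lambda_iB_i\Big),$$

where the $B_i$ are independent Bernoulli$(p)$ bits, $\lambda_i\ge0$ and $\sum_{i\ge0}\lambda_i\le1$.

Given $\pi$, draw independent uniform seeds $U_1,\dots,U_m$. Let $y_i(x)$ be the response obtained from $\pi(\cdot\mid x)$ by inverse transform sampling at $U_i$. Query the policy that plays $\pi$ with probability $\lambda_0$, plays $y_i(x)$ with probability $\lambda_i$, and otherwise plays $\bot$. For each $x$, the bits $V(x,y_i(x))$ are independent Bernoulli$(p_\pi(x))$. So the expected objective value of this policy is the mean of the atom at $p_\pi(x)$.

Call a function *cheap* if, for every $\varepsilon$, it is uniformly within $\varepsilon$ of a constant plus a combination $\sum_lc_lA_l$ of atoms with $W=\sum_l|c_l|\le\mathrm{poly}(1/\varepsilon)$. Sample $l$ with probability $|c_l|/W$ and apply Hoeffding's inequality. This estimates the mean of the combination within $2\varepsilon$, using $O(W^2/\varepsilon^2)$ queries of tolerance $\varepsilon/W$. It therefore suffices to show that $g$ is cheap.

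For families of functions, we let $W$ depend polynomially on the stated parameters. Integrating a jointly continuous cheap family against a compactly supported measure of polynomial total variation preserves cheapness, by Riemann sums. Complex coefficients are harmless, since we can take real parts.

**Step 2: Monomials.** For bits $v_1,\dots,v_j$,

$$\sum_{S\subseteq[j]}(-1)^{j-|S|}f\Big(\sum_{i\in S}\lambda_iv_i\Big)=v_1\cdots v_j\;\Delta_{\lambda_1}\cdots\Delta_{\lambda_j}f(0). \tag{5}$$

Indeed, if some $v_i=0$, the terms cancel in pairs. Let $D_j$ be the maximum of $|\Delta_{\lambda_1}\cdots\Delta_{\lambda_j}f(0)|$ over $\lambda_i\ge0$ with sum at most $1$. Taking expectations in (5) expresses $p^j$ exactly, with $W\le2^j/D_j$.

The identity $\Delta_a\Delta_b=\Delta_{a+b}-\Delta_a-\Delta_b$ gives $D_{j+1}\le3D_j$. Hence

$$|\Delta_h^jf(x)|=|\Delta_h^jf(0)+\Delta_x\Delta_h^jf(0)|\le4D_j.$$

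By (F3), $D_j\ge E_{j-1}(f)/24$. So $p^j$ is cheap for each $j\le\deg f$. This settles the case of polynomial $f$.

If $\deg f=\infty$, Lemma 3.3(b) gives $W\le C^j$ for $p^j$. By (F1) and (F2), a function holomorphic near $[0,1]$ is within $\varepsilon$ of a polynomial of degree $O(\log(1/\varepsilon))$ with coefficients $\mathrm{poly}(1/\varepsilon)$. Every such function is therefore cheap.

**Step 3: Reaching a singularity.** The atom with one bit is

$$pf(\lambda_1+\lambda_0p)+(1-p)f(\lambda_0p).$$

Let $z$ be singular for $f$, and let $[c,c+L]$ lie in the domain of $K$. Take $\lambda_0=\delta L$ and $\lambda_1=z+\delta(c+l)$ for $l=0,\dots,r$. These weights are admissible when $\delta(1+|c|+L)$ is small.

The $r$-th difference in $l$ removes the second term and leaves $p\,\Delta_\delta^rf(z+\delta(c+Lp))$. Divide by $\delta^\alpha$, take $\delta$ polynomially small, and use (3). This shows that

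$$pK(c+Lp)\ \text{is cheap, polynomially in }|c|+L. \tag{6}$$

**Step 4: Endpoint singularities.** Let $z\in\{0,1\}$ be singular for $f$. Put $d=|p-z|$, and let $t\in(0,1]$ and $v\ge t$. Set $x=L(v+d)$ if $z=0$ and $x=-L(v+d)$ if $z=1$. Both have the form $c+Lp$. For $L\ge C/t$, Lemma 3.2 gives

$$L^\beta K(x)/A=(v+d)^{-\beta}+O(L^{-1}t^{-\beta-1}).$$

By (6), $p(v+d)^{-\beta}$ is cheap, polynomially in $v$ and $1/t$. Now use

$$\frac1{t+d}=(\beta-1)\int_0^\infty u^{\beta-2}(t+u+d)^{-\beta}\,du.$$

The part $u>U$ is at most $(\beta-1)/U$. The measure $(\beta-1)u^{\beta-2}du$ has mass $U^{\beta-1}$ on $[0,U]$. So $p/(t+d)$ is cheap, polynomially in $1/t$. It equals $1-t/(t+d)$ when $z=0$ and $(1+t)/(t+d)-1$ when $z=1$. Therefore

$$\frac1{t+|p-z|}\ \text{is cheap, polynomially in }1/t. \tag{7}$$

Suppose $\deg f=\infty$ and $\Sigma(g)\subseteq\Sigma(f)\subseteq\{0,1\}$, and apply (4) to $g$. Its holomorphic part is cheap by Step 2. In each integral, the range $t<t_0$ contributes $O(t_0^\eta)$, and the rest is cheap by (7). Taking $t_0$ polynomially small shows that $g$ is cheap.

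**Step 5: An interior singularity.** Here $K$ is real, integrable on $\mathbb R$ and nonzero. So $\widehat K(\xi)=\int K(x)e^{-i\xi x}dx\ne0$ for some $\xi>0$, and

$$\int_{\mathbb R}K(c+Lp)e^{-i\xi c}\,dc=\widehat K(\xi)\,e^{i\xi Lp}.$$

Restricting to $|c|\le L+U$ changes the integral by $O(U^{1-\beta})$. By (6), $p\cos(\omega p)$ is cheap, polynomially in $\omega\ge0$.

For any reweighting $g$, put $\psi(p)=g(p)/\max(p,\delta)$. Then $|g-p\psi|=O(\delta^{\alpha_0})$, and (F5) applies to $\psi$ with $\Lambda=O(\delta^{-2})$. Choose $1/\delta$, and then $D$, polynomial in $1/\varepsilon$. This shows that $g$ is cheap. ∎

### 3.4 When Simulation Fails, Exploration Fails

We now turn a small statistical difference into an exploration problem. The solution of a hard prompt is encoded in auxiliary prompts, in a form that only one of the two objectives can detect. For $v\in\{0,1\}^M$, let $\bar v$ be the mean of its coordinates.

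**Lemma 3.5 (Planting).** *Suppose that for each large $n$ there are distributions $Q_\pm$ on $\{0,1\}^M$, with $M\le\mathrm{poly}(n)$, such that:*

*(i) $|\mathbb E_{Q_+}f(\lambda\cdot v)-\mathbb E_{Q_-}f(\lambda\cdot v)|\le2^{-\Omega(n)}$, uniformly over $\lambda\ge0$ with $\sum_u\lambda_u\le1$;*

*(ii) $\mathbb E_{Q_+}h(1,v)-\mathbb E_{Q_-}h(1,v)\ge\gamma\ge1/\mathrm{poly}(n)$, where $h(q,v)=g(q\bar v)$.*

*Then $g$ beats $f$, and $f$ does not simulate $g$.*

*Proof.* **Step 1: The task.** A response other than $\bot$ is a pair $(y,u)\in\{\pm1\}^n\times[M]$. Draw a uniform secret $s\in\{\pm1\}^n$.

With probability $0.99$ the prompt is the *target* $x_0$, on which a response is correct exactly when $y=s$. Otherwise the prompt is a uniform

$$x=(i,b,j,\xi)\in[n]\times\{\pm1\}\times[2^n]\times[-n,n],$$

and

$$V(x,(y,u))=\mathbf 1[y_i=b]\,v_{ibj}(u).$$

The vectors $v_{ibj}\sim Q_{bs_i}$ are drawn independently given $s$, once, as part of the task.

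Under $\pi_\theta$, the index $u$ is uniform and the tokens $y_l$ are independent, with $\Pr(y_l=1)=\sigma(\theta_l+\xi)$. Here $\sigma$ is the logistic function, and $\xi=0$ on the target. Thus $\xi$ acts as a frozen base logit and $\theta$ as a trainable bias.

**Step 2: Gradient ascent succeeds.** Let $\bar h_{ib}(q)=2^{-n}\sum_jh(q,v_{ibj})$ and $\kappa=1/(400n^2)$. By symmetry of $\xi$, the auxiliary prompts contribute

$$\kappa\sum_{i,b}\int_{-n}^n\bar h_{ib}\big(\sigma(b\theta_i+\xi)\big)\,d\xi$$

to $J_g$. Their contribution to the $i$-th coordinate of the gradient is

$$\kappa\sum_{b=\pm1}b\,\Big[\bar h_{ib}\big(\sigma(b\theta_i+n)\big)-\bar h_{ib}\big(\sigma(b\theta_i-n)\big)\Big]. \tag{8}$$

Each bracket lies in $[0,1]$, so (8) has modulus at most $\kappa$. If $|\theta_i|\le n/2$, Hölder continuity puts each bracket within $2^{-\Omega(n)}$ of $\bar h_{ib}(1)$.

By (ii) and Hoeffding's inequality, with probability $1-2^{-\Omega(n)}$,

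$$\bar h_{i,s_i}(1)-\bar h_{i,-s_i}(1)\ge3\gamma/4\quad\text{for all }i. \tag{9}$$

Then $s_i$ times (8) is at least $\kappa\gamma/2$ whenever $|\theta_i|\le n/2$. The target contributes $0.99\,h(\prod_l\sigma(s_l\theta_l),\mathbf 1)$ to the objective, and this is nondecreasing in each $s_i\theta_i$.

Use step size $1/\kappa$ and allow coordinate errors up to $\kappa\gamma/4$. Each $s_i\theta_i$ increases by at least $\gamma/4$ while it lies in $[0,n/2]$, and no step decreases it by more than $2$. After $O(n/\gamma)$ steps, all these quantities stay above $n/2-2$. Pass@1 is then at least $0.99(1-ne^{2-n/2})\ge0.98$. This proves (B1).

**Step 3: Every $f$-learner fails.** On an auxiliary prompt, any policy has $p_\pi(x)=\lambda(x)\cdot v_{ibj}$, where $\lambda_u(x)=\pi(y_i=b,\,u\mid x)$. Put $Q_0=(Q_++Q_-)/2$ and

$$J^0(\pi)=0.01\;\mathbb E_{x\text{ auxiliary}}\,\mathbb E_{v\sim Q_0}f(\lambda(x)\cdot v).$$

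This number does not depend on the random task.

Fix $\pi$. Given $s$, the auxiliary part of $J_f(\pi)$ is an average of independent bounded variables indexed by $(i,b,j)$. By (i), its mean is within $2^{-\Omega(n)}$ of $J^0(\pi)$. It deviates from that mean by more than $2^{-n/4}$ with probability at most $2\exp(-2^{n/2})$.

By Markov's inequality, $p_\pi(x_0)\le2^{-n/2}$ except with probability $2^{-n/2}$. In that case $f(p_\pi(x_0))=2^{-\Omega(n)}$. So for some $c>0$ independent of $\pi$,

$$\Pr\big[|J_f(\pi)-J^0(\pi)|>2^{-3cn}\big]\le2^{-3cn}.$$

Run the learner on the answers $J^0$. Its $2^{cn}$ queries and its output are then independent of the task. By a union bound, all these answers are valid except with probability $2^{-2cn}$. The output has pass@1 at most $0.01+2^{-n/2}$, except with probability $2^{-n/2}$. So an oracle that returns $J^0$ whenever it is valid establishes the first part of (B2).

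For Gaussian errors, add the same kind of noise to $J^0$. Two Gaussians with standard deviation $2^{-cn}$ and means within $2^{-3cn}$ can be coupled to agree except with probability $2^{-2cn}$. A union bound over the queries completes (B2).

**Step 4: No simulation exists.** Consider the policy that plays $y_i=b$ and a uniform $u$ on prompts with a given $(i,b)$, and plays $\bot$ elsewhere. It has $J_g=\bar h_{ib}(1)/(200n)$. By (9), $2n$ such $g$-queries of tolerance $\gamma/(1000n)$ reveal $s$. Simulating them would contradict (B2). ∎

*Remark.* Step 2 applies to any objective whose value on a prompt is $h(q,v)$, where $q$ is the probability that the tokens $y$ pass their test. It suffices that $h\in[0,1]$, that $h(0,v)=0$, and that $h$ is nondecreasing, absolutely continuous and Hölder in $q$, with a fixed exponent and a constant $\mathrm{poly}(n)$.

*Proof of Theorem 3.1 when (2) fails.* We choose measures $\mu_\pm$ by applying (F4) to $g$. To sample from $Q_\pm$, draw $a\sim\mu_\pm$ and then $M$ independent Bernoulli$(a)$ bits. The difference in (i) is then $\int F_\lambda\,d(\mu_+-\mu_-)$.

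**Situation I: $\deg f=k<\deg g$.** Match $k$ moments on $[0,1]$. The gap $\int g\,d(\mu_+-\mu_-)=2E_k(g)$ is a positive constant. Each $F_\lambda$ has degree at most $k$, so the difference in (i) is zero.

**Situation II: $\Sigma(g)\not\subseteq\Sigma(f)$.** Then $\Sigma(f)\subseteq\{0,1\}$, and some point $z$ is singular for $g$ but not for $f$. Take $R$ from Lemma 3.4(b), and match $n$ moments on $I=[0,1]\cap[z-R/2,z+R/2]$. By Lemma 3.3(a), the gap for $g$ is at least $n^{-C}$. By Cauchy's estimates, each $F_\lambda$ is within $O(2^{-n})$ on $I$ of its Taylor polynomial of degree $n$ at $z$. This gives (i).

In both situations, $|\mathbb E[g(\bar v)\mid a]-g(a)|=O(M^{-\alpha_0/2})$. So (ii) holds for a polynomial $M$, and Lemma 3.5 applies. ∎

### 3.5 Consequences for Pass@k and GRPO

Let a learner choose $k$ for each query, at a cost of $k$. This family is equivalent to $\sqrt p$.

In one direction, the binomial series gives $\sqrt p=\sum_kc_k\varphi_k(p)$ with $0<c_k=O(k^{-3/2})$, and we can truncate at $k=O(\varepsilon^{-2})$. In the other, (7) lets $\sqrt p$ estimate $\mathbb E_x[t/(t+p_\pi(x))]$ for any policy. Apply this to the uniform mixture of $k$ responses resampled from $\pi$. The expectation is $\mathbb E_x(1-p_\pi(x))^k$ up to an error $tk$, so we take $t=\varepsilon/k$.

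MaxRL with a variable truncation order belongs to the same class, because successive orders differ by $\varphi_k/k$. GRPO lies strictly higher, owing to its second singularity at $p=1$.

The next result assumes no oracle noise. The algorithm receives independent prompts from $\mathcal D$ one at a time and obtains feedback only on the current prompt.

**Corollary 3.6 (Sampled training).** *Each statement holds on a suitable random task, with probability $1-2^{-\Omega(n)}$.*

*(a) Fix $k\ge2$. Minibatch REINFORCE with the pass@k reward reaches pass@1 at least $0.98$ from $\mathrm{poly}(n)$ prompts. Any algorithm making at most $k-1$ verifier calls on each of $2^{n/10}$ prompts ends with pass@1 at most $0.02$.*

*(b) On-policy minibatch GRPO with group size $\mathrm{poly}(n)$ reaches pass@1 at least $0.98$ from $\mathrm{poly}(n)$ prompts. Consider any algorithm that, on each of $2^{n/10}$ prompts, submits up to $2^{n/10}$ responses and learns only whether one is correct. It ends with pass@1 at most $0.02$.*

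Here GRPO averages the sequence scores $\nabla\log\pi_\theta$, weighted by rewards standardized within the group. A group with equal rewards contributes zero.

*Proof.* For (a), use the task of Situation I with $f=\varphi_{k-1}$ and $g=\varphi_k$. For (b), use Situation II with $f=\sqrt p$, $g=\frac2\pi\arcsin\sqrt p$ and $z=1$.

**Step 1: Upper bounds.** The sampled gradient coordinates are bounded by $k$ in (a) and by $1$ in (b). Polynomial batches therefore give the accuracy required in (B1) at every step. This proves the upper bound in (a).

For (b), let $\hat p$ be the fraction of successes in a group of size $G$. The mean score is $\nabla p/p$ given success and $-\nabla p/(1-p)$ given failure. So the mean GRPO update is a constant multiple of $\nabla J_{g_G}$, where $g_G(0)=0$ and

$$g_G'(p)=\frac{\mathbb E\sqrt{\hat p(1-\hat p)}}{\pi\,p(1-p)}.$$

We have $|\sqrt{\hat p(1-\hat p)}-\sqrt{p(1-p)}|\le|\hat p-p|/\sqrt{p(1-p)}$. Together with Jensen's inequality, this gives

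$$0\le g'-g_G'\le\min\Big(g',\ \frac1{\sqrt G\,p(1-p)}\Big).$$

Hence $g_G$ inherits the Hölder bound of $g$, and $\|g-g_G\|=O(G^{-1/2}\log G)$. For polynomial $G$, condition (ii) holds for $g_G$ with half the gap. The remark after Lemma 3.5 applies.

**Step 2: Lower bounds.** Consider a reference run in which every auxiliary prompt receives a fresh $v\sim Q_0$ and every response to the target is rejected. This run is independent of $s$. Except with probability $2^{-\Omega(n)}$, no triple $(i,b,j)$ repeats and no response submitted to the target has $y=s$.

In (a), the law of $k-1$ adaptive calls on a new auxiliary prompt depends only on the first $k-1$ moments of $a$. These agree under $\mu_+$ and $\mu_-$.

In (b), the probability of rejection is $\int(1-a)^Dd\mu_\pm$, where $D$ is the number of distinct $u$ submitted with $y_i=b$. The two values agree if $D\le n$. Otherwise both are at most $2^{-n}$, because $I\subseteq[1/2,1]$.

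So the real and reference runs can be coupled to agree except with probability $2^{-\Omega(n)}$. The reference output has pass@1 at most $0.01+2^{-n/2}$, except with probability $2^{-n/2}$. ∎

### 3.6 Completeness and Collapse of Pass@k

A *$k$-call statistic* is the mean output of a randomized procedure that reads $x\sim\mathcal D$, makes at most $k$ adaptive verifier calls on $x$, and returns a number in $[0,1]$. This includes bounded diversity bonuses on $k$ rollouts, as well as revision after verifier feedback.

**Theorem 3.7 (Completeness and collapse).** *(a) Every $k$-call statistic can be estimated within $\varepsilon$ by $O((5e)^{2k}\varepsilon^{-2})$ pass@k queries of tolerance $\varepsilon/(2(5e)^k)$.*

*(b) Fix $k$. Suppose correctness depends only on a final answer read from the response, and each prompt has at most $k$ correct answers. On such tasks, pass@k simulates every reweighting.*

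*Proof.* (a) Fix the procedure's random seed and pad it to $k$ calls. For $\ell\in\{0,1\}^k$, let $y_i^\ell(x)$ be its calls and $o_\ell(x)$ its output when the replies are $\ell$. With $v_i^\ell=V(x,y_i^\ell(x))$, the actual output is

$$\sum_\ell o_\ell(x)\prod_{i:\ell_i=1}v_i^\ell\prod_{i:\ell_i=0}(1-v_i^\ell).$$

Expand the products. The term containing no verifier bit has a known mean. To every other monomial apply (5), with $f=\varphi_k$ and $\lambda_i=1/k$.

By inclusion and exclusion, $|\Delta_{1/k}^j\varphi_k(0)|$ is the probability that $k$ uniform draws from $[k]$ include $j$ specified elements. It is therefore at least $k!/k^k\ge e^{-k}$.

Each position contributes two terms if $\ell_i=1$ and three if $\ell_i=0$. We obtain at most $5^k$ terms, with coefficients of modulus at most $e^k$, each of the form

$$o_\ell(x)\,\varphi_k\Big(\frac1k\sum_{i\in S}v_i^\ell\Big).$$

To estimate such a term, draw a uniform $U\in[0,1]$. Query the policy that puts mass $1/k$ on each $y_i^\ell(x)$, $i\in S$, when $U\le o_\ell(x)$, and puts all remaining mass on $\bot$. Sampling terms and seeds as in Step 1 of Section 3.3 proves (a).

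(b) Sample $G$ responses from $\pi$, and let $\hat p$ be their success fraction. Then $|\mathbb Eg(\hat p)-J_g(\pi)|=O(G^{-\alpha_0/2})$.

Given the responses, $g(\hat p)$ is a multilinear polynomial in the correctness bits of at most $G$ distinct answers. Monomials of degree above $k$ vanish on the task. At most $(G+1)^k$ monomials remain, and Möbius inversion bounds their coefficients by $2^k$. The mean of each term is $2^k$ times a difference of two $k$-call statistics. Apply (a) with $G=\mathrm{poly}(1/\varepsilon)$. ∎

### 3.7 A Diversity Objective Beyond All Reweightings

Suppose the responses are partitioned into known modes. The *coverage objective* is the probability that $G$ rollouts contain a correct response from every mode.

**Theorem 3.8.** *With $\mathrm{poly}(n)$ modes and $G=\mathrm{poly}(n)$, the coverage objective beats every reweighting $f$. The tasks do not depend on $f$.*

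*Proof.* We construct $Q_\pm$ for Lemma 3.5 by the pattern matrix method [19].

**Step 1: The measures.** Let $m=20n^2$. We claim that $E_n(a^m)\ge1/4$. Otherwise, some polynomial $P$ of degree at most $n$ has $\|P\|\le5/4$ and

$$P(1)-P(1-2/m)\ge1-e^{-2}-\tfrac12>\tfrac14 .$$

But (F1) bounds this difference by $(2/m)(5n^2/2)=1/4$. So by (F4), there are $\mu_\pm$ on $[0,1]$ with $n$ equal moments and $\int a^md(\mu_+-\mu_-)\ge1/2$.

**Step 2: The verifier.** For $\chi\in\{\pm1\}^2$ and a *cell* $e=(l,\omega)\in\{1,2\}\times\{\pm1\}$, put $\Gamma(\chi,e)=\omega\chi_l$. Draw $a\sim\mu_\pm$. Then draw $m$ independent pairs $(\chi^t,e^t)$, each with density $1+(2a-1)\Gamma$ relative to the uniform law. Given $a$, each pair has $\Gamma=1$ with probability $a$.

There is one mode for each $t\in[m]$ and each cell $e$, and it contains two values of $u$. The first has $v(u)=1$ exactly when $\Gamma(\chi^t,e)=1$. The second has $v(u)=1$ exactly when $e\ne e^t$. This defines $Q_\pm$, with $M=8m$.

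All modes contain an accepted value exactly when $\Gamma(\chi^t,e^t)=1$ for every $t$. Given $a$, this has probability $a^m$. With $G=M^2$ uniform draws, every $u$ appears except with probability $Me^{-M}$.

Thus the coverage probability $h(q,v)$ satisfies (ii) with $\gamma=1/3$. It is nondecreasing and $G$-Lipschitz in $q$, and it vanishes at $q=0$. The remark after Lemma 3.5 gives (B1).

**Step 3: No reweighting sees the difference.** View kernels as operators between $L^2$ spaces of uniform probability measures. The operator $\Gamma$ has norm $2^{-1/2}$, and both it and its adjoint kill constants. Hence the kernels $\Gamma_T=\prod_{t\in T}\Gamma(\chi^t,e^t)$, for $T\subseteq[m]$, have norms $2^{-|T|/2}$. Their ranges are mutually orthogonal, and so are the ranges of their adjoints.

The difference between the two joint densities of $(\chi,e)$ is

$$\sum_{T\subseteq[m]}\Gamma_T\int(2a-1)^{|T|}\,d(\mu_+-\mu_-).$$

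The terms with $|T|\le n$ vanish, so this kernel has norm at most $2^{1-n/2}$.

For any $\lambda$, the sum $\lambda\cdot v$ is a function of $\chi$ plus a function of $e$. So for real $\tau$, $\exp(i\tau\lambda\cdot v)$ is a product of a function of $\chi$ and a function of $e$, both of modulus one. It follows that

$$\big|\mathbb E_{Q_+}\exp(i\tau\lambda\cdot v)-\mathbb E_{Q_-}\exp(i\tau\lambda\cdot v)\big|\le2^{1-n/2}.$$

Apply (F5) to $f$ with $D=\lceil2^{n/4}\rceil$. The difference in (i) is $O(D2^{-n/2}+D^{-\alpha_0/2})=2^{-\Omega(n)}$. Step 3 of Lemma 3.5 now gives (B2). ∎

## 4 Discussion and Conclusion

Per-prompt collinearity does not determine how much an objective can teach. A scalar weight depends on the verifier, so it can carry information about which responses are correct together. For semialgebraic weights, that information is determined, up to polynomial overhead, by the degree and the singularities.

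The results confirm two parts of the position taken in [1]. With unique answers, no reweighting contains more information than pass@1. With many answers, an explicit diversity objective can succeed where all reweightings fail. They contradict its general claim about pass@k: each increase in $k$ can reduce the cost of exploration exponentially, even when the goal is only pass@1.

The scope has four limits.

- The separating tasks are constructed, so they do not rank objectives on a particular benchmark.
- The simulations may query arbitrary policies. Equivalent objectives can still behave differently on a fixed architecture.
- The lower bounds concern the information in an objective, or the feedback specified in Corollary 3.6. A learner that makes other use of the individual rewards in a large group can escape them.
- The five classes of infinite degree describe group sizes that may grow polynomially. At a fixed group size $G$, pass@G is already complete.

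## Broader Impact Statement

These results concern the mathematical power of training objectives. They introduce no data or deployed system.
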